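# A Sharp Tuning Threshold for the Multi-level Lasso with Many Features and Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regularization the Multi-level Lasso needs in order to keep its limit distribution in high dimensions. With $p$ features, $K$ tasks, $n$ observations per task and Gaussian noise of level $\sigma$, the critical penalty is

$$\lambda_*=\sigma^{3/2}n^{1/4}\max\Big\{(c_\star K)^{1/2},\ \big(\tfrac89\log p\big)^{3/4}\Big\},\qquad c_\star\approx0.42 .$$

Above this level, under a restricted eigenvalue condition and a condition on signal strength, the global minimizer is with high probability unique, selects exactly the relevant features, and satisfies a finite-sample version of the limit theorem of Lozano and Świrszcz. Below it, irrelevant features are selected even for nearly orthogonal designs. Both constants in $\lambda_*$ are therefore exact. The signal condition is optimal up to a constant factor in the worst case.

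## 1. Introduction

We study the sampling distribution of a variable selection method for $K$ related regressions on the same $p$ features. In applications such as gene association studies, most features are irrelevant to every task, and the others matter only to some tasks. The number of features usually exceeds the sample size, and the number of tasks may also be large.

The Multi-level Lasso of (Lozano & Świrszcz, 2012) models this structure by writing each coefficient as a shared factor times a task-specific factor. Their main theorem keeps $p$ and $K$ fixed. It states that the $\sqrt n$-scaled error converges in distribution to the minimizer of a random convex function.

The same penalty was studied earlier as the group bridge (Huang et al., 2009) and the hierarchical lasso (Zhou & Zhu, 2010). The first paper proves group selection consistency and a limit law in diverging dimension, for a nonsingular Gram matrix. The second shows that a local solution removes the null groups, under conditions that allow $o(n^{1/4})$ coefficients. Extensions to other models appear in (Huang et al., 2014; Kim et al., 2026), and the single-task theory goes back to (Knight & Fu, 2000; Huang et al., 2008).

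For $p>n$, error bounds for global minimizers are known for coordinatewise concave penalties (Zhang & Zhang, 2012; Li et al., 2019). For the present penalty they are known in the absence of noise (Hu et al., 2017). Oracle normality under two-level sparsity has been proved for a different method, based on hard thresholding (Liu et al., 2025).

These results leave open whether the limit law of the Multi-level Lasso survives when $p\gg n$ or $K\to\infty$, and where it breaks down. We prove a finite-sample form of that law in which $p$, $K$ and the number of relevant features may all grow. We also locate the critical penalty, including its constant. It changes form at $K\asymp(\log p)^{3/2}$. For example, with fixed $K$ and the classical tuning $\lambda\sim\lambda_0\sqrt n$, the law persists up to

$$\log p\sim\tfrac98\,\lambda_0^{4/3}\sigma^{-2}n^{1/3}$$

and in general no further.

The main step shows that above $\lambda_*$ the method returns zero on pure noise, whatever the correlations in the design. This property is called null consistency in (Zhang & Zhang, 2012), and the idea of using it to analyze global minimizers is theirs. Our contribution is to establish it with the exact constant for a penalty that couples the tasks, and to derive the distributional result from it.

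## 2. Problem Formulation

Consider the model $Y^{(k)}=X^{(k)}\bar\beta^{(k)}+\epsilon^{(k)}$, $k=1,\dots,K$. The matrices $X^{(k)}\in\mathbf R^{n_k\times p}$ are deterministic, with columns of norm at most $\sqrt n$. The errors are independent $N(0,\sigma^2)$.

For a $p\times K$ array $\beta$, write $\beta_i$ for row $i$ and $\beta^{(k)}$ for column $k$. The array $\beta_J$ is obtained by setting the rows outside $J$ to zero. The norm $\|\cdot\|$ is Euclidean. Let $\mathcal I$ be the set of nonzero rows of $\bar\beta$, and let $s=|\mathcal I|\ge1$.

### 2.1. The Multi-level Lasso Objective

The method sets $\beta_i^{(k)}=\theta_i\gamma_i^{(k)}$ with $\theta_i\ge0$, and uses the penalty $\lambda_1\|\theta\|_1+\lambda_2\|\gamma\|_1$. Minimizing over the factorizations of $\beta$ gives

$$\frac12\sum_k\|Y^{(k)}-X^{(k)}\beta^{(k)}\|^2+\lambda T(\beta),\qquad T(\beta)=\sum_i\sqrt{\|\beta_i\|_1},\quad\lambda=2\sqrt{\lambda_1\lambda_2}.$$

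We work in units of the noise. Put $b=\sqrt n\beta/\sigma$, $g=\epsilon/\sigma$ and $A^{(k)}=X^{(k)}/\sqrt n$. Let $A=\mathrm{diag}(A^{(1)},\dots,A^{(K)})$, with columns $a_{ik}$, and let $y=A\bar b+g$. The objective becomes

$$F(b)=\tfrac12\|y-Ab\|^2+\mu T(b),\qquad \mu=\lambda\sigma^{-3/2}n^{-1/4}.\tag{1}$$

For fixed $i$, the vectors $a_{i1},\dots,a_{iK}$ are orthogonal and have norm at most one. Since $F$ is continuous and coercive, it has a global minimizer $\hat b$. We study

$$\hat u=\hat b-\bar b=\sqrt n(\hat\beta-\bar\beta)/\sigma.$$

### 2.2. The Linearized Objective

As in (Zou & Li, 2008; Huang et al., 2009), we use the tangent bound

$$\mu\sqrt x\le tx+\frac{\mu^2}{4t}\qquad(x\ge0,\ t>0),\tag{2}$$

which is an equality at $t=\mu/(2\sqrt x)$. For weights $\tau\in[0,\infty)^{\mathcal I}$ and arrays $u$ that vanish outside $\mathcal I$, define

$$V_\tau(u)=\tfrac12\|Au\|^2-\langle g,Au\rangle+\sum_{i\in\mathcal I}\tau_i\big(\|\bar b_i+u_i\|_1-\|\bar b_i\|_1\big).$$

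Under condition (6) below, $V_\tau$ has a unique minimizer $u(\tau)$. Two choices of weights matter:

$$u^{\rm ls}=u(0),\qquad u^*=u(\bar\tau),\quad\text{where }\bar\tau_i=\frac{\mu}{2\sqrt{\|\bar b_i\|_1}}.$$

The first is the Gaussian error of least squares on $\mathcal I$. The second is the finite-sample form of the limit in (Lozano & Świrszcz, 2012). The restriction to $\mathcal I$ is needed in that limit too, because $T$ has infinite directional derivative along a null row.

### 2.3. Orthonormal Design Case and the Critical Penalty

Suppose that a global minimizer has residual $r$ and a zero row $i$. Put $z_k=\langle a_{ik},r\rangle$ and replace that row by $h_k=\mathrm{sign}(z_k)(|z_k|-t)_+$. By (2), this changes $F$ by at most $\mu^2/(4t)-\|h\|^2/2$. Hence, for every design,

$$2t\sum_k(|z_k|-t)_+^2\le\mu^2\qquad\text{for all }t>0.\tag{3}$$

In an orthonormal design, the $z_k$ of an irrelevant feature are independent copies of $Z\sim N(0,1)$. Define

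$$\psi(t)=\mathbf E(|Z|-t)_+^2,\qquad c_\star=\max_{t>0}2t\psi(t)\approx0.42.$$

Condition (3) can fail in two ways. Many moderate scores make its left side close to $c_\star K$ at the best $t$. A single score $z$ contributes $8|z|^3/27$ at $t=|z|/3$, and the largest of $p$ scores is close to $\sqrt{2\log p}$. This motivates the definition

$$\mu_*(K,p)^2=\max\Big\{c_\star K,\ \big(\tfrac89\log p\big)^{3/2}\Big\}.\tag{4}$$

## 3. Theoretical Guarantees

In a correlated design, several rows may fit the noise jointly although none can do so alone. Our first result shows that this never raises the threshold. All proofs are in Section 4.

**Proposition 1** *For each $\delta\in(0,1]$ there are $C,c>0$ with the following property. For every design with $\|a_{ik}\|\le1$ and every $\mu\ge(1+\delta)\mu_*(K,p)$, with probability at least $1-C\exp(-c\mu^{4/3})$,*

$$\langle g,Av\rangle\le\tfrac12\|Av\|^2+\mu T(v)\qquad\text{for all }v.\tag{5}$$

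The main theorem needs a few more quantities. For $0<\kappa\le1\le M$, condition $\mathrm{RE}(\kappa,M)$ is

$$\|A^{(k)}z\|\ge\kappa\Big(2\|z\|-\frac{\|z\|_1}{\sqrt{Ms}}\Big)\qquad\text{for all }k\text{ and all }z\in\mathbf R^p.\tag{6}$$

Normalized Gaussian designs with well-conditioned covariance satisfy it with high probability once $n\gtrsim Ms\log p+\log K$ (Raskutti et al., 2010).

Let $H^{(k)}=A_{\mathcal I}^{(k)T}A_{\mathcal I}^{(k)}$. By (6), its eigenvalues are at least $\kappa^2$. Let $\Gamma$ be the largest $\ell_1$ norm of a row of any of the matrices

$$(H^{(k)})^{-1},\qquad A^{(k)T}A^{(k)}_{\mathcal I}(H^{(k)})^{-1}.$$

Then $1\le\Gamma\le\sqrt s/\kappa^2$. We do not assume an irrepresentable condition. Let $P$ be the orthogonal projection onto the span of $\{a_{ik}:i\in\mathcal I,\ k\le K\}$, and let $P^\perp$ be the complementary projection. Finally, put

$$m=\min_{i\in\mathcal I}\|\bar b_i\|_1,\qquad\omega=\frac{K\mu}{m^{3/2}}.$$

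**Theorem 1** *For $\delta,\kappa\in(0,1]$ there are $M,C,c>0$, depending only on $\delta$ and $\kappa$, with the following property. Assume $\mathrm{RE}(\kappa,M)$ and $\mu\ge(1+\delta)\mu_*(K,p)$. With probability at least $1-C\exp(-c\mu^{4/3})$, both statements below hold.*

*(i) Every global minimizer of (1) satisfies $\|A\hat u\|^2\le CsK^{1/3}\mu^{4/3}$.*

*(ii) If moreover*

$$m\ge C\,\Gamma^2(K\mu)^{2/3},\tag{7}$$

*then the global minimizer is unique, its set of nonzero rows is $\mathcal I$, and*

$$\max_k\|\hat u^{(k)}-u^{*(k)}\|\le\frac{2\omega}{\kappa^2}\cdot\frac1K\sum_k\|u^{*(k)}\|,\qquad\|\hat u-u^{\rm ls}\|_\infty\le\frac{\Gamma\mu}{\sqrt m}.\tag{8}$$

The first bound in (8) extends the limit law. By (14) below, its right side is $O_P(\omega\sqrt s\,(1+\mu/\sqrt m))$. The second bound gives coordinatewise oracle normality when $\Gamma\mu/\sqrt m\to0$. Part (i) needs no signal condition, and for $\mu\asymp\mu_*$ it gives the rate $s(K+K^{1/3}\log p)$.

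For an example with many tasks, take $\sigma=1$, $\min_{i\in\mathcal I}\|\bar\beta_i\|_1\asymp K$ and $\lambda\asymp\sqrt{nK}$. The tuning and signal conditions then hold if $\log p=o(K^{2/3}n^{1/3})$ and $\Gamma=o(n^{1/6})$. The approximation error is $O_P(\sqrt{s/n})$, uniformly over the tasks.

Neither the tuning condition nor the signal condition can be relaxed in general.

**Theorem 2** *(a) Consider a sequence of problems with nonempty sets $\mathcal N\subset\mathcal I^c$ such that $K+|\mathcal N|\to\infty$ and*

$$\max_k\max_{i,j\in\mathcal N}\big|\langle a_{ik},P^\perp a_{jk}\rangle-\mathbf 1\{i=j\}\big|\to0.\tag{9}$$

*Let $0<\mu\le(1-\delta)\mu_*(K,|\mathcal N|)$ for a fixed $\delta>0$. Then, whatever the signal strength, with probability tending to one every global minimizer has a row outside $\mathcal I$ of norm at least $\mu^{2/3}$.*

*(b) There is an absolute constant $\Gamma_0$ with the following property. Let $p>s$, $\Gamma_0\le\Gamma\le\sqrt s/2$ and $\mu\ge\mu_*(K,p)$. There exist a design with this value of $\Gamma$, satisfying $\mathrm{RE}(1/3,M)$ for all $M$, and a signal with $m=\Gamma^2(K\mu)^{2/3}/40$, for which the conclusion of (a) holds with probability at least $1-2\exp(-\mu^{4/3}/8)$.*

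Suppose, for instance, that the columns of the $A^{(k)}$ are independent and uniform on the unit sphere of $\mathbf R^n$, with $s\le p/2$ and $s+\log(pK)=o(n)$. Then (9) holds in probability with $\mathcal N=\mathcal I^c$. The thresholds in Theorems 1 and 2 thus agree to first order, whatever the relative sizes of $K$ and $\log p$.

In the classical scaling we obtain the exact range of the original limit theorem.

**Corollary 1** *Fix $K$, $\sigma$, $\mathcal I$ and $\bar\beta_{\mathcal I}$. Suppose that $\lambda/\sqrt n\to\lambda_0>0$, that $\mathrm{diag}(H^{(1)},\dots,H^{(K)})\to H$, and that $\mathrm{RE}(\kappa,M_n)$ holds with $M_n\to\infty$. Put $L_0=\frac98\lambda_0^{4/3}\sigma^{-2}$.*

*If $\limsup n^{-1/3}\log p<L_0$, then $\Pr(\hat\beta_{\mathcal I^c}=0)\to1$ and*

$$\sqrt n(\hat\beta-\bar\beta)_{\mathcal I}\xrightarrow{d}\arg\min_u\big\{\tfrac12u^THu-W^Tu+\lambda_0G_{\bar\beta}(u)\big\}.$$

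*Here $W\sim N(0,\sigma^2H)$, and $G_{\bar\beta}$ is the directional derivative of $T$ at $\bar\beta$ along arrays supported on $\mathcal I$.*

*If $\liminf n^{-1/3}\log p>L_0$ and (9) holds with $\log|\mathcal N|\sim\log p$, then $\sqrt n\|\hat\beta-\bar\beta\|\to\infty$ in probability.*

These results concern global minimizers. We do not claim that alternating optimization finds one from an arbitrary starting point. The exact constants rely on Gaussian noise, whereas the fixed-dimensional case does not (see the remark in Section 4.3).

## 4. Proofs

We write $d(x,B)$ for the distance from $x$ to a set $B$, and use two standard facts (Boucheron et al., 2013).

- *Concentration.* If $f$ is 1-Lipschitz, then $f(g)-\mathbf Ef(g)$ is sub-Gaussian with variance factor one.
- *Isoperimetry.* If $\Pr(g\in B)\ge1/2$, then $\Pr(d(g,B)\ge x)\le\Pr(Z\ge x)\le e^{-x^2/2}$ for $x>0$.

### 4.1. Two Lemmas

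The first lemma is a row-wise form of the known lower bound on nonzero entries of bridge solutions (Chen et al., 2010). For a vector $w$, write $w(J)=\sum_{i\in J}w_i$.

**Lemma 1** *Let $b$ be a global minimizer of (1), let $r=y-Ab$, and let $w_i=\mu\sqrt{\|b_i\|_1}$. For every set $J$ of rows,*

$$\langle r,Ab_J\rangle=w(J)/2,\qquad\|Ab_J\|^2\ge w(J).$$

*If $b_i\ne0$, then $\|b_i\|^2\ge w_i\ge\mu^{4/3}$ and $|\langle a_{ik},r\rangle|\le\mu^2/(2w_i)$ for all $k$.*

*Proof.* Multiplying the rows in $J$ by $t\ge0$ changes $F$ by

$$(1-t)\langle r,Ab_J\rangle+\tfrac12(1-t)^2\|Ab_J\|^2+(\sqrt t-1)w(J).$$

The derivative vanishes at $t=1$, and the value at $t=0$ is nonnegative. This gives the first two claims. Taking $J=\{i\}$ gives $w_i\le\|b_i\|^2\le\|b_i\|_1^2=w_i^4/\mu^4$, hence $w_i\ge\mu^{4/3}$. The last claim follows from the one-sided derivatives in the coordinate $(i,k)$. ∎

The second lemma is the case of slabs of an inequality for intersections of symmetric convex sets (arXiv:2612.29273). We include a short direct proof.

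**Lemma 2** *Let $\mathcal C=\{z:|\langle a_j,z\rangle|\le t_j\text{ for all }j\}$, for finitely many vectors with $\|a_j\|\le1$ and numbers $t_j>0$. Then $\mathbf E\,d(g,\mathcal C)^2\le\sum_j\psi(t_j)$.*

*Proof.* We add one slab at a time. Let $\mathcal D$ be closed, convex and symmetric, and let $\mathcal D'=\mathcal D\cap\{z:|\langle a,z\rangle|\le t\}$. Write $\Pi,\Pi'$ for the projections onto these sets, and put

$$\chi(x)=\big(d(x,\mathcal D')^2-d(x,\mathcal D)^2\big)^{1/2}.$$

It suffices to show that $\mathbf E\chi(g)^2\le\psi(t)$.

We have $\nabla\chi^2=2(\Pi x-\Pi'x)$. Since $\Pi'x\in\mathcal D$, the projection inequality gives $\|\Pi x-\Pi'x\|\le\chi(x)$. So $\chi$ is 1-Lipschitz. The function $f(x)=\langle a,\Pi x\rangle$ is odd and 1-Lipschitz, and $\chi>0$ exactly where $|f|>t$.

Suppose that $\chi(x)>v\ge0$ and $f(x)>0$. On the ball of radius $v$ around $x$ we have $\chi>0$, and hence $f>t$ by connectedness. Therefore $d(x,\{f\le0\})\ge v+t$. The set $\{f\le0\}$ has Gaussian measure at least $1/2$. Isoperimetry and symmetry give $\Pr(\chi(g)>v)\le\Pr(|Z|>v+t)$. Integrating in $v$ finishes the proof. ∎

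### 4.2. Proof of Proposition 1

Put $\ell=\mu^{4/3}$, and define $\alpha$, $\rho$, $\eta$ by

$$1-\alpha=(1+\delta)^{-2/3},\qquad\rho=\alpha^2/18,\qquad\eta=\alpha\rho/5.$$

The hypothesis implies

$$c_\star K\le(1-\alpha)^2\mu^2,\qquad\log p\le\tfrac98(1-\alpha)^2\ell.\tag{10}$$

By enlarging $C$, we may assume that $\mu$ exceeds any given constant depending on $\delta$.

If (5) fails, then (1) with $y=g$ has a nonzero global minimizer $v$. Take $r$ and $w$ from Lemma 1, and call $q=(\lfloor w_i\rfloor)_i$ the *profile* of $v$. Each nonzero row has $q_i>\ell-1$. Thus $q_i\le w_i\le(1+\eta)q_i$ for large $\mu$.

Fix a nonzero profile $q$ and define

$$S=\{i:0<q_i\le\mu^{5/3}\},\qquad D=\{i:q_i>\mu^{5/3}\},\qquad Q=q(S\cup D).$$

For $i\in S\cup D$ put $t_i=\mu^2/(2q_i)$. For $J\subset S\cup D$ put

$$\mathcal C_J=\{z:|\langle a_{ik},z\rangle|\le t_i\text{ for all }i\in J,\ k\le K\}.$$

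These objects are deterministic. If $v$ has profile $q$, write $\bar w=w(S\cup D)\in[Q,2Q]$. Lemma 1 and the identity $\|v_i\|_1=w_i^2/\mu^2$ give

$$r\in\mathcal C_{S\cup D},\qquad t_i\|v_i\|_1\le(1+\eta)w_i/2.\tag{11}$$

We claim that

$$\Pr(\text{some global minimizer has profile }q)\le\exp\big\{-\tfrac98(1-\alpha)q(S)-\eta Q\big\}.\tag{12}$$

**Case 1: $q(S)\le\rho Q$.** For $z\in\mathcal C_{S\cup D}$, Lemma 1 and (11) give

$$\langle g-z,Av\rangle\ge\|Av\|^2+\frac{\bar w}2-(1+\eta)\frac{\bar w}2\ge(1-\eta/2)\|Av\|^2.$$

Since $\|Av\|^2\ge Q$ and $\eta\le\alpha$, it follows that $d(g,\mathcal C_{S\cup D})\ge(1-\alpha/2)\sqrt Q$. On the other hand, Lemma 2 and (10) give

$$\mathbf E\,d(g,\mathcal C_{S\cup D})^2\le K\sum_{i\in S\cup D}\frac{c_\star}{2t_i}=\frac{c_\star KQ}{\mu^2}\le(1-\alpha)^2Q.$$

By concentration, the event has probability at most $\exp(-\alpha^2Q/8)$. This proves (12), because $\alpha^2/8\ge\frac98\rho+\eta$.

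**Case 2: $q(S)>\rho Q$.** Let $\Pi$ be the projection onto $\mathcal C_D$, which is the identity if $D$ is empty. Define

$$B=\Big\{x:4\mu^{-1/3}\sum_{i\in S}q_i\max_k|\langle a_{ik},\Pi x\rangle|\le\eta Q\Big\}.$$

Each function $x\mapsto\langle a_{ik},\Pi x\rangle$ is odd and 1-Lipschitz. So each maximum, evaluated at $g$, has expectation at most $\sqrt{2\log(2K)}$. As $K\le\mu^2/c_\star$, Markov's inequality gives $\Pr(g\in B)\ge1/2$ for large $\mu$. We show that a minimizer with profile $q$ forces $g$ to be far from $B$.

Take any $x\in B$ and put $r_0=\Pi x$. The optimality conditions for this projection provide an array $v^0$ supported on $D$ such that

$$x-r_0=Av^0,\qquad\langle r_0,Av^0\rangle=\sum_{i\in D}t_i\|v_i^0\|_1\ge\langle r,Av^0\rangle.$$

The last inequality uses $r\in\mathcal C_D$. For $i\in S$ we have $\|v_i\|_1=w_i^2/\mu^2\le4\mu^{-1/3}q_i$. Together with (11) and $x\in B$, this gives

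$$\langle r_0,Av\rangle\le(1+\eta)w(D)/2+\eta Q\le w(D)/2+2\eta Q.$$

Set $\xi=g-x$, $f=r-r_0$ and $\Delta=q(S)-4\eta Q>0$. Then $\xi=f+Av-Av^0$. Since $\langle r,Av\rangle=\bar w/2$, the last two displays imply

$$\langle f,\xi\rangle\ge\|f\|^2+\Delta/2.\tag{13a}$$

Next, the inequality $F(v)\le F(v^0)$, combined with (2) at $t=t_i$, gives

$$\tfrac12\|r_0+f\|^2+\bar w\le\tfrac12\|r_0+\xi\|^2+\langle r_0,Av^0\rangle+q(D)/2.$$

Expanding the squares and using $f-\xi-Av^0=-Av$, we obtain

$$\|\xi\|^2\ge\|f\|^2+2\bar w-q(D)-2\langle r_0,Av\rangle\ge\|f\|^2+2\Delta.\tag{13b}$$

If $\|f\|\ge\sqrt\Delta/2$, then (13b) gives $\|\xi\|\ge\frac32\sqrt\Delta$. Otherwise (13a) shows that $f\ne0$ and

$$\|\xi\|\ge\|f\|+\frac{\Delta}{2\|f\|}\ge\tfrac32\sqrt\Delta,$$

because $t+\Delta/(2t)$ decreases on $(0,\sqrt\Delta/2]$.

Thus $d(g,B)\ge\frac32\sqrt\Delta$. By isoperimetry, this has probability at most $\exp(-9\Delta/8)$. Finally,

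$$\Delta\ge(1-\alpha)q(S)+(\alpha\rho-4\eta)Q=(1-\alpha)q(S)+\eta Q,$$

which proves (12).

**Summing over profiles.** The bound (12) is a product over rows. Its sum over all nonzero profiles is at most $(1+\pi)^p-1$, where

$$\pi=\sum_{j>\ell-1}e^{-\frac98(1-\alpha)j}+\sum_{j>\mu^{5/3}}e^{-\eta j}\le C'e^{-\frac98(1-\alpha)\ell}$$

and $C'$ depends only on $\delta$. By (10), $p\pi\le C'\exp\{-\frac98\alpha(1-\alpha)\ell\}$. The proposition follows. ∎

### 4.3. A Deterministic Comparison

**Proposition 2** *Let $0<\varepsilon<1$, and assume $\mathrm{RE}(\kappa,M)$ with $M\ge16/\varepsilon^2$. Let $g$ be any vector such that*

$$\langle P^\perp g,Ah\rangle\le(1-\varepsilon)\big\{\tfrac12\|Ah\|^2+\mu T(h_{\mathcal I^c})\big\}\qquad\text{for all }h.\tag{N}$$

*Then every global minimizer satisfies $\|A\hat u\|^2\le C_{\varepsilon,\kappa}(\|Pg\|^2+sK^{1/3}\mu^{4/3})$. If also*

$$\Gamma^3\omega\le\varepsilon^3\kappa^2/4,\qquad\max_i\|u_i^{\rm ls}\|_1\le m/4,$$

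*then all conclusions of Theorem 1(ii) hold.*

*Proof.* **Step 1: a dichotomy.** For $h\ne0$, put $x_i=\|h_i\|_1$. We show that one of the following holds:

- (A) $K\|Ah\|^2\ge\kappa^2\|x\|^2$.
- (B) $\|x\|_1\le T(h)^2/(Ms)$ and $\varepsilon T(h_{\mathcal I^c})-T(h_{\mathcal I})\ge\varepsilon T(h)/2$.

Sum (6) over the tasks and use Minkowski's inequality $\sum_k\|h^{(k)}\|\ge\|x\|$. This gives

$$\sqrt K\|Ah\|\ge\kappa\big(2\|x\|-\|x\|_1/\sqrt{Ms}\big).$$

So (A) holds if $\|x\|_1^2\le Ms\|x\|^2$. Otherwise, Hölder's inequality $\|x\|_1^3\le T(h)^2\|x\|^2$ gives the first part of (B). The second part follows from $T(h_{\mathcal I})\le\sqrt{s\|x\|_1}\le\varepsilon T(h)/4$.

**Step 2: the error bound.** Take $h=\hat u$, which we may assume nonzero. The inequality $F(\hat b)\le F(\bar b)$, subadditivity of $T$ and (N) give

$$\varepsilon\big\{\tfrac12\|Ah\|^2+\mu T(h_{\mathcal I^c})\big\}\le\|Pg\|\,\|Ah\|+\mu T(h_{\mathcal I}).$$

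In case (B), this yields $\|Ah\|\le2\|Pg\|/\varepsilon$. In case (A),

$$T(h_{\mathcal I})\le s^{3/4}\|x\|^{1/2}\le s^{3/4}K^{1/4}(\|Ah\|/\kappa)^{1/2}.$$

So either $\|Ah\|\le4\|Pg\|/\varepsilon$ or $\|Ah\|^{3/2}\le4\mu s^{3/4}K^{1/4}/(\varepsilon\sqrt\kappa)$. This proves the first claim.

**Step 3: a candidate solution.** Put $\tau_0=\mu/\sqrt m$, so that $K\tau_0=\omega m$ and $K\tau_0^3=\omega\mu^2$. Let $\tau\in[0,\tau_0]^{\mathcal I}$ and $u=u(\tau)$. For $i\in\mathcal I$, write $\zeta_i^{(k)}=\langle a_{ik},g-Au\rangle$. The optimality conditions for $V_\tau$ read

$$u^{(k)}=u^{{\rm ls}(k)}-(H^{(k)})^{-1}\zeta^{(k)},\qquad\|\zeta_i\|_\infty\le\tau_i,\qquad\langle\zeta_i,\bar b_i+u_i\rangle=\tau_i\|\bar b_i+u_i\|_1.\tag{14}$$

Hence $\|u-u^{\rm ls}\|_\infty\le\Gamma\tau_0$ and $\|u_i\|_1\le m/4+\Gamma\omega m\le m/2$. It follows that the map

$$R(\tau)_i=\frac{\mu}{2\sqrt{\|\bar b_i+u(\tau)_i\|_1}}$$

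sends $[0,\tau_0]^{\mathcal I}$ into itself.

The function $V_\tau$ is a sum of $\kappa^2$-strongly convex functions, one per task. Adding the strong convexity inequalities for $\tau$ and $\tau'$ within task $k$, and applying Cauchy–Schwarz, gives

$$\|u(\tau)^{(k)}-u(\tau')^{(k)}\|\le\kappa^{-2}\|\tau-\tau'\|.\tag{15}$$

On $[m/2,\infty)$, the function $x\mapsto\mu/(2\sqrt x)$ is $(\omega/K)$-Lipschitz. By Minkowski's inequality and (15),

$$\|R(\tau)-R(\tau')\|\le\frac\omega K\sum_k\|u(\tau)^{(k)}-u(\tau')^{(k)}\|\le\tfrac12\|\tau-\tau'\|.$$

So $R$ has a fixed point $\tau^\circ$, and

$$\|\tau^\circ-\bar\tau\|\le2\|R(\bar\tau)-\bar\tau\|\le\frac{2\omega}K\sum_k\|u^{*(k)}\|.$$

By (14) and (15), $u(\tau^\circ)$ satisfies both bounds in (8). The array $b^\circ=\bar b+u(\tau^\circ)$ has nonzero rows exactly on $\mathcal I$.

**Step 4: global optimality.** Let $r=y-Ab^\circ$, so that $P^\perp r=P^\perp g$. With $\zeta$ taken at $\tau^\circ$, we have $(Pr)^{(k)}=A_{\mathcal I}^{(k)}(H^{(k)})^{-1}\zeta^{(k)}$. Therefore

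$$\|Pr\|^2\le Ks\tau_0^2/\kappa^2,\qquad|\langle a_{ik},Pr\rangle|\le\Gamma\tau_0\quad\text{for all }i,k.$$

Suppose that $F(b^\circ+h)\le F(b^\circ)$ for some $h\ne0$. By (N),

$$\varepsilon\big\{\tfrac12\|Ah\|^2+\mu T(h_{\mathcal I^c})\big\}\le E:=\langle Pr,Ah\rangle+\mu\big\{T(b^\circ)-T(b^\circ+h_{\mathcal I})\big\}.\tag{16}$$

For $i\in\mathcal I$, write $L=\|b_i^\circ\|_1\ge m/2$ and $L'=\|b_i^\circ+h_i\|_1$. By (14) and $\mu=2\tau_i^\circ\sqrt L$, the contribution of row $i$ to $E$ is at most

$$\tau_i^\circ(L'-L)+\mu(\sqrt L-\sqrt{L'})=\tau_i^\circ(\sqrt{L'}-\sqrt L)^2\le\tau_0\min\{x_i,\,2x_i^2/m\}.$$

Consequently,

$$E\le\sum_{i\in\mathcal I}\min\Big\{\tau_0x_i,\ \frac{2\omega}Kx_i^2\Big\}+\Gamma\tau_0\sum_{i\notin\mathcal I}x_i.\tag{17}$$

In case (A), (16) and (17) give

$$\sum_{i\in\mathcal I}\frac{\varepsilon\kappa^2-4\omega}{2K}x_i^2+\sum_{i\notin\mathcal I}\Big(\frac{\varepsilon\kappa^2}{2K}x_i^2+\varepsilon\mu\sqrt{x_i}-\Gamma\tau_0x_i\Big)\le0.$$

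Here $4\omega<\varepsilon\kappa^2$. By the arithmetic–geometric mean inequality, for $x_i>0$,

$$\frac{\varepsilon\kappa^2}{2K}x_i^2+\varepsilon\mu\sqrt{x_i}\ge\frac32\Big(\frac{\varepsilon^3\kappa^2\mu^2}K\Big)^{1/3}x_i>\Big(\frac{\Gamma^3\omega\mu^2}K\Big)^{1/3}x_i=\Gamma\tau_0x_i.$$

So every nonzero row contributes a positive term, a contradiction.

In case (B), first use $E\le\|Pr\|\,\|Ah\|+\mu T(h_{\mathcal I})$ in (16). Maximizing over $\|Ah\|$ gives

$$T(h)\le\frac{\|Pr\|^2}{\varepsilon^2\mu}\le\frac{Ks\tau_0^2}{\varepsilon^2\kappa^2\mu}.$$

Using (17) instead gives

$$\frac{\varepsilon\mu}2T(h)\le\Gamma\tau_0\|x\|_1\le\frac{\Gamma\tau_0T(h)^2}{Ms}.$$

Together these imply $\varepsilon^3\kappa^2M/2\le\Gamma\omega$, again a contradiction. Hence $b^\circ$ is the unique global minimizer. ∎

*Remark.* Proposition 2 also covers non-Gaussian noise when $p$, $K$ and $\bar\beta$ are fixed. Let $P_A$ be the projection onto the range of $A$. We have $\|P^\perp Ah\|\le T(h_{\mathcal I^c})^2$ and $\frac12t^2+\mu\sqrt t\ge\frac32\mu^{2/3}t$. So (N) holds whenever $\|P_Ag\|\le\frac32(1-\varepsilon)\mu^{2/3}$. For independent centered errors of bounded variance, $\|P_Ag\|=O_P(1)$. If the Gram matrices have positive definite limits and $\lambda\asymp\sqrt n$, all hypotheses of Proposition 2 then hold with probability tending to one.

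### 4.4. Proof of Theorem 1

Define $\varepsilon$ by $(1-\varepsilon)^{3/2}=(1+\delta/2)/(1+\delta)$, and take $M=16/\varepsilon^2$. The matrix $P^\perp A$ is block diagonal, with columns of norm at most one. Apply Proposition 1 to it at the level $(1-\varepsilon)^{3/2}\mu\ge(1+\delta/2)\mu_*$. Substituting $v=(1-\varepsilon)h_{\mathcal I^c}$ in (5) gives (N).

By concentration, $\|Pg\|\le\sqrt{sK}+\mu^{2/3}$ outside an event of probability at most $\exp(-\mu^{4/3}/2)$. Since $K\le c_\star^{-2/3}K^{1/3}\mu^{4/3}$, Proposition 2 gives (i).

For fixed $i\in\mathcal I$, the entries of $u_i^{\rm ls}$ are independent centered Gaussians of variance at most $\kappa^{-2}$. So $\|u_i^{\rm ls}\|_1$ has mean at most $K/\kappa$ and is a $(\sqrt K/\kappa)$-Lipschitz function of $g$. The inequality $\mu\ge\mu_*$ implies $K\le2(K\mu)^{2/3}$ and $\log s\le\frac98\mu^{4/3}$. A union bound therefore gives

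$$\Pr\Big(\max_i\|u_i^{\rm ls}\|_1>4(K\mu)^{2/3}/\kappa\Big)\le s\,e^{-2\mu^{4/3}}\le e^{-\frac78\mu^{4/3}}.\tag{18}$$

Condition (7) says that $\Gamma^3\omega\le C^{-3/2}$. For large $C$, the remaining hypotheses of Proposition 2 thus hold outside the event in (18). This proves (ii). ∎

### 4.5. Proofs of Theorem 2 and Corollary 1

By Lemma 1, it suffices in both parts of Theorem 2 to exclude global minimizers supported on $\mathcal I$.

*Part (a).* Such a minimizer maximizes $\langle Py,Ab\rangle-\frac12\|Ab\|^2-\mu T(b)$ over arrays supported on $\mathcal I$. The maximum is a finite convex function of $Py$, and $Ab$ is a subgradient of it for every maximizer $b$. A finite convex function is differentiable almost everywhere, and $Py$ has a density on the range of $P$. So $Ab$ is almost surely a uniquely determined function of $Pg$.

The scores of the corresponding residual $r$ are

$$\langle a_{ik},r\rangle=\langle P^\perp a_{ik},g\rangle+\langle a_{ik},Pr\rangle.$$

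The second term depends only on $Pg$, so it is independent of the first. Requiring (3) for all $i\in\mathcal N$ confines the scores to a symmetric convex set. By the inequality of (Anderson, 1955), shifting a centered Gaussian vector cannot increase the probability of such a set. It therefore suffices to show that the unshifted scores $z_{ik}=\langle P^\perp a_{ik},g\rangle$ violate (3) with probability tending to one. Passing to subsequences, we may assume that the same term always attains the maximum in $\mu_*(K,|\mathcal N|)$.

If it is the first term, then $K\to\infty$. Fix $i\in\mathcal N$, and let $t$ attain $c_\star$. The $z_{ik}$ are independent over $k$, with variances tending uniformly to one. By Chebyshev's inequality, the left side of (3) is $(c_\star+o_P(1))K$.

If it is the second term, then $|\mathcal N|\to\infty$. By (9), the $z_{i1}$ have variances $1+o(1)$ and correlations $o(1)$. Slepian's comparison with an equicorrelated vector (Ledoux & Talagrand, 1991) gives

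$$\max_{i\in\mathcal N}|z_{i1}|\ge(1-o_P(1))\sqrt{2\log|\mathcal N|}.$$

At the maximizing $i$ and $t=|z_{i1}|/3$, the left side of (3) is at least $(1-o_P(1))(\frac89\log|\mathcal N|)^{3/2}$.

In both cases (3) fails with probability tending to one.

*Part (b).* In each task, take orthonormal vectors $f_1,\dots,f_p$. Use them as the columns, except that column $s+1$ is

$$\frac\Gamma s\sum_{i\le s}f_i+\sqrt{1-\Gamma^2/s}\;f_{s+1}.$$

Let $\mathcal I=\{1,\dots,s\}$, and set $\bar b_i^{(k)}=m/K$ on $\mathcal I$. The Gram eigenvalues are at least $1-\Gamma/\sqrt s\ge1/2$. So $\mathrm{RE}(1/3,M)$ holds, and the design has the prescribed value of $\Gamma$.

The problem restricted to $\mathcal I$ is orthonormal. For it, (N) is trivial and the design constant is one. Choose $\Gamma_0$ so large that $\omega=40^{3/2}/\Gamma^3\le1/128$ and $8(K\mu)^{2/3}\le m/16$. Apply (18) and Proposition 2 to the restricted problem with $\varepsilon=\kappa=1/2$. Outside an event of probability at most $\exp(-\frac78\mu^{4/3})$, it has a unique minimizer $b^\circ$, and

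$$\|b_i^\circ-\bar b_i\|_1\le m/16+\omega m\le m/8.$$

Thus at least $7K/8$ entries in each row of $b^\circ$ indexed by $\mathcal I$ are positive. By (14), the residual $r$ satisfies

$$\frac1K\sum_k\langle a_{ik},r\rangle\ge\frac34\cdot\frac\mu{2\sqrt{9m/8}}\ge\frac\mu{3\sqrt m}\qquad(i\in\mathcal I).$$

Put $\nu=(\mu^2/K)^{1/3}$, so that $\Gamma\mu/\sqrt m=\sqrt{40}\,\nu$. The average score $\bar z$ of row $s+1$ is then at least $\sqrt{40}\,\nu/3$ plus an $N(0,1/K)$ variable. That variable exceeds $-\nu/2$ with probability at least $1-\exp(-\mu^{4/3}/8)$, and in that case $\bar z>3\nu/2$.

Setting every entry of row $s+1$ to $\nu$ changes $F$ by

$$-K\nu\bar z+\tfrac12K\nu^2+\mu\sqrt{K\nu}=K\nu\big(\tfrac32\nu-\bar z\big)<0.$$

So $b^\circ$ is not a global minimizer. ∎

*Corollary 1.* Here $\mu^{4/3}\sim\lambda_0^{4/3}\sigma^{-2}n^{1/3}$, $m\asymp\sqrt n$, $\Gamma=O(1)$ and $\omega=O(n^{-1/2})$. In the first case, Theorem 1 gives exact selection of the rows and $\hat u-u^*\to0$ in probability. The convex functions $u\mapsto\sigma^2V_{\bar\tau}(u/\sigma)$ converge in finite-dimensional distributions to the strictly convex function in the statement. Their minimizers $\sigma u^*$ therefore converge in distribution to its minimizer, by the convexity argument used in (Knight & Fu, 2000). In the second case, Theorem 2(a) gives $\sqrt n\|\hat\beta-\bar\beta\|\ge\sigma\mu^{2/3}\to\infty$ with probability tending to one. ∎
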